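# The price of resisting unconditional cooperators in indirect reciprocity under private assessment with rare errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In indirect reciprocity, people help those who have a good reputation. For privately held and noisy opinions, Fujimoto and Ohtsuki found a trade-off among the "leading eight" norms between the level of cooperation and resistance to unconditional cooperators. We ask whether any norm can escape it. We consider all stochastic third-order norms and action rules in the infinite-population version of their model. The assessment error rate $e_2$ tends to zero, and the action error rate $e_1$ is a fixed multiple of it. We require that no mutant who acts regardless of reputations can invade at any benefit-to-cost ratio between $1+o(1)$ and $r$. For $e_1=0$ and $2\le r=O(e_2^{-1/2})$, we prove that the least possible defection rate is asymptotically $e_2r$. The norms L1, L3, L4, and L7 attain this minimum at $r\sim2$, and L5 attains it at $r\sim\sqrt{2/e_2}$, whereas L2 defects three times as often as necessary. For $r=\infty$, a defection rate of order $e_2$ is possible if and only if $e_1>e_2$, and the minimum is then asymptotically $2e_1^2/(e_1-e_2)$.

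## I. Introduction

Reputations allow cooperation among people who rarely meet twice. A person who helps is regarded as good and is later helped by someone else [1]. A social norm that supports this mechanism must resist unconditional defectors (ALLD). It must also resist unconditional cooperators (ALLC), whose spread would remove the sanction on defection.

When reputations are public, these demands are easy to meet together. The leading eight norms, L1–L8, sustain stable cooperation [2], and the stability conditions are known for stochastic norms as well [3, 4]. Without action errors, Stern Judging (L6) is stable for every benefit-to-cost ratio above $1/(1-2e_2)$, and its defection rate is just the assessment error rate $e_2$.

Under private assessment, observers can disagree, and strict norms spread their disagreements [5, 6]. Fujimoto and Ohtsuki [7, 8] described this situation by the distribution of "goodness", the fraction of observers who regard a person as good. In Ref. [8], they divided the leading eight into three types. With rare assessment errors and no action errors, Type-1 norms (L1, L3, L4, L7) defect at rate $2e_2$ but resist ALLC only for ratios below 2. Type-2 norms (L2, L5), which they treated numerically, resist ALLC over a wider range but cooperate less. Type-3 norms (L6, L8) cooperate poorly.

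Two other studies are close to ours. Murase and Hilbe [9] expressed the stable range of a second-order norm through the first two moments of goodness. They also considered randomly cooperating mutants and simulated norms between L3 and L6. Lee, Murase, and Baek [10] linearized a model with continuous reputations and showed that the judgment of help given to a bad person controls the recovery from disagreement. To our knowledge, it has not been asked whether the trade-off of Ref. [8] constrains all norms, or how far the leading eight are from the best possible.

This study answers these questions for rare errors in the infinite-population model of Ref. [8]. We consider strategies that resist unconditional mutants at all ratios from $1+o(1)$ up to a given value $r$. Our main result, Theorem 2, is an inequality satisfied by every such stochastic third-order strategy whose defection rate is $O(\sqrt{e_2})$. This range contains both Type-1 and Type-2 norms. Theorem 1 solves a family of norms that attains the bound, and Theorem 3 gives the resulting least defection rates.

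## II. A model

In each round, a donor and a recipient are drawn from an infinite population. The donor either cooperates (C), paying $c>0$ to give the recipient $b>c$, or defects (D). Everyone sees the action and privately reassesses the donor. We code a good reputation as $0$ and a bad one as $1$.

A *strategy* consists of twelve probabilities, which include the effects of errors. The first index is an opinion of the recipient, and the second is an opinion of the donor.

- An observer with opinions $(i,j)$ labels the donor bad with probability $\alpha_{ij}$ after C and $\gamma_{ij}$ after D. These numbers are arbitrary in $[e_2,1-e_2]$. Observers randomize independently.
- A donor with opinion $i$ of the recipient and self-reputation $j$ defects with probability $t_{ij}$. These numbers are arbitrary in $[e_1,1-e_1]$.

Before errors, the leading eight all approve C and condemn D toward a good recipient, and all approve D by a good donor toward a bad recipient. Table I lists the remaining judgments for the six norms that concern us. Their donors intend to defect exactly against recipients they regard as bad, except that L1 and L2 donors with a bad self-reputation always intend to cooperate.

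**Table I.** Intended judgments (G: good, B: bad) when the recipient is bad.

| | L1 | L2 | L3 | L4 | L5 | L7 |
|---|---|---|---|---|---|---|
| C by a good donor | G | B | G | G | B | G |
| C by a bad donor | G | G | G | B | G | B |
| D by a bad donor | B | B | G | G | G | B |

We also use a family $\mathrm L(k,\lambda)$ that randomizes the two pivots singled out in Ref. [8]. It agrees with L3, except that, before errors, C toward a bad recipient is approved with probability $k$ if the donor was good and $\lambda$ if the donor was bad. Thus $\mathrm L(1,1)$ is L3, $\mathrm L(0,1)$ is L5, and $\mathrm L(0,0)$ is L6.

All asymptotic statements refer to sequences with
$$e:=e_2\to0,\qquad e_2>0,\qquad e_1=O(e_2).$$
The strategy may change along the sequence. We write $X\sim Y$ for $X/Y\to1$, and $y_+=\max\{y,0\}$.

## III. Analysis of reputation structure

### A. Mathematical framework

An individual has goodness $p$, *badness* $q=1-p$, and self-reputation $s\in\{0,1\}$. Let $g_{\rm C}$ and $g_{\rm D}$ be the functions on $[0,1]^2$ that are affine in each variable and satisfy $g_{\rm C}(i,j)=\alpha_{ij}$ and $g_{\rm D}(i,j)=\gamma_{ij}$.

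Draw a recipient $(q',s')$ and a donor $(q'',s'')$ independently from a distribution $\phi$. The donor's opinion $X$ of the recipient equals $1$ with probability $q'$, and the action $A$ is D with probability $t_{Xs''}$. The donor's new badness is
$$q^+=g_A(q',q''),\tag{1}$$
and the new self-reputation equals $1$ with probability $g_A(X,s'')$.

We call $\phi$ an *equilibrium* if the new state again has distribution $\phi$. This is the equilibrium equation of Ref. [8] in the infinite-population limit. Equilibria exist by Schauder's fixed-point theorem. Our results hold for every choice of equilibrium, so uniqueness is not needed.

Put $T_i=t_{is''}$. Given the two states, the donor defects with probability $p'T_0+q'T_1$. Table II collects the averages used below. Note that $e\le q\le1-e$.

**Table II.** Notation at an equilibrium.

| Symbol | Meaning |
|---|---|
| $m=\mathrm E[q]$, $\bar p=1-m$ | mean badness and goodness |
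| $d=\mathrm E[pq]$ | half the probability that two observers disagree |
| $\tau=\mathrm E[T_0]$ | defection probability toward a recipient regarded as good |
| $\sigma=\mathrm E[T_1-T_0]$ | additional defection probability toward one regarded as bad |
| $\delta=\tau+\sigma m$ | defection rate |

### B. Equilibria for rare errors

**Theorem 1.** *The following hold at every equilibrium.*

*(i) For $\mathrm L(k,\lambda)$ with $\lambda$ bounded away from zero, put $\bar\kappa=k\bar p+\lambda m$. Then $m\to0$, and*
$$m\sim e_1+\frac{2e_2}{\bar\kappa},\qquad \delta\sim2e_1+\frac{2e_2}{\bar\kappa}.\tag{2}$$

*(ii) For L5, $\delta\sim m\sim\sqrt{2e_2}$, and $q/\sqrt{2e_2}$ converges in distribution to the uniform law on $[0,1]$.*

*(iii) If $e_1=0$, then $\delta\sim m\sim2\sqrt{e_2}$ for L2, and $\delta\sim m\sim2e_2$ for the Type-1 norms.*

The proof is in Appendix A. The Type-1 value was obtained in Ref. [8] for equilibria of an assumed form. We include it so that our comparison covers every equilibrium. Part (ii) accounts for the continuous appearance of the L5 distribution reported there.

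## IV. Invasion analysis

### A. Reputations of mutants

An *unconditional mutant* defects with a fixed probability $x\in[e_1,1-e_1]$. The endpoints are ALLC and ALLD. A resident's opinion of a rare mutant is a two-state Markov chain. After action $A$, it moves from good to bad and from bad to good with the respective probabilities
$$\beta_A=g_A(m,0),\qquad \rho_A=1-g_A(m,1).$$
Write $\beta_x=(1-x)\beta_{\rm C}+x\beta_{\rm D}$, and define $\rho_x$ likewise. The mutant's mean badness $m_x$ satisfies
$$m_x=\frac{\beta_x}{\beta_x+\rho_x},\qquad m_x-m=\frac{Sx-J}{\beta_x+\rho_x},\tag{3}$$
where
$$J=m-g_{\rm C}(m,m)=m\rho_{\rm C}-\bar p\beta_{\rm C},\qquad S=\bar p(\beta_{\rm D}-\beta_{\rm C})+m(\rho_{\rm C}-\rho_{\rm D}).$$

Residents earn $(b-c)(1-\delta)$, and the mutant earns $b(1-\tau-\sigma m_x)-c(1-x)$. We call the residents *stable* at $b/c$ if no unconditional mutant earns more, that is, if
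$$\frac bc\,\sigma(m_x-m)\ge x-\delta\qquad\text{for all }x\in[e_1,1-e_1].\tag{4}$$
A sequence of strategies and equilibria is *stable up to $r$* if there are numbers $r_0\to1$, with $r_0\le r$, such that Eq. (4) holds for all $b/c\in[r_0,r]$. The value $r$ may vary along the sequence and may be infinite.

Intermediate values of $x$ cannot be omitted when norms are stochastic. For example, take $e_1=0$, $t_{ij}=i$, $\alpha_{ij}=e$, $\gamma_{i0}=\sqrt e$, and $\gamma_{i1}=1-e$. Then $\delta=m\sim e$ and $m-m_0\sim e^{3/2}$. This strategy resists ALLC and ALLD for ratios from $1+o(1)$ to about $e^{-1/2}$. However, $m_{1/2}\to0$, so a mutant who defects half the time invades at every fixed ratio.

### B. A bound for all strategies

**Theorem 2.** *Let $e_2\to0$ and $e_1=O(e_2)$. Every sequence of strategies and equilibria that is stable up to $r$ and has $\delta=O(\sqrt{e_2})$ satisfies*
$$\delta\ge(2-o(1))(e_1+e_2)\tag{5}$$
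*and*
$$e_1+\frac{\delta-e_1}{r}\ \ge\ (1-o(1))\,\frac{e_2\,\delta}{\delta-2e_1}.\tag{6}$$
*In particular, $\delta\ge(1-o(1))\,e_2\max\{2,r\}$ when $e_1=0$.*

The proof is in Appendix B. Its idea is easiest to see for $e_1=0$ and a norm that forgives a donor at once for helping a good recipient.

Most individuals are regarded as bad only by a few mistaken observers. Let $\mu$ be their contribution to $m$, and let $\Lambda$ be the factor by which bad opinions are passed on when a donor cooperates. Errors enter at rate $e_2$ and must be removed, so $(1-\Lambda)\mu\ge e_2$. Mistaken opinions also cause defections that almost everyone condemns. Stability near $b/c=1$ requires these to be punished in full, which gives $m\ge2\mu$.

The leniency that removes errors also benefits ALLC, whose badness is about $e_2+\Lambda m\le m-e_2$. Hence ALLC gains at least $be_2$ at an additional cost of $c\delta$. The main work in the proof is to show that a norm cannot avoid this by removing errors through its judgments of *defection*, which would give ALLC no benefit.

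### C. The least defection rate

We first find the stable ranges of the norms in Theorem 1. For all of them, $\sigma,\beta_{\rm D},\rho_{\rm C}\to1$ and $m,\beta_{\rm C},\rho_{\rm D}\to0$. Equation (3) therefore gives, uniformly in $x$,
$$\sigma(m_x-m)=(1+o(1))(x-x^*),\qquad x^*:=J/S\sim J.$$
For $\mathrm L(k,\lambda)$, we have $J=\bar\kappa m-e+O(em)$, so Eq. (2) yields
$$x^*\sim e_2+\bar\kappa e_1\sim\frac{e_2\delta}{\delta-2e_1}.\tag{7}$$
When $e_1=0$, Type-1 norms have $J=m-e+O(m^2)\sim e$, and L2 has $J=m^2-e+O(em)\sim3e$.

In each case, $x^*<\delta$ eventually. Mutants with $x\ge x^*$ thus earn strictly less than residents once $b/c$ exceeds a number tending to 1. For $x<x^*$, the ratio $(\delta-x)/(x^*-x)$ increases with $x$. The stable ratios therefore form an interval from $1+o(1)$ to
$$r_{\max}=(1+o(1))\frac{\delta-e_1}{(x^*-e_1)_+},\tag{8}$$
which is infinite if $x^*\le e_1$. Equations (7) and (8) show that the family $\mathrm L(k,\lambda)$ matches the bound (6).

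We call $\delta^*$ the *price* of stability up to $r$ if every sequence stable up to $r$ has $\delta\ge(1-o(1))\delta^*$, and some such sequence has $\delta\sim\delta^*$.

**Theorem 3.** *Let $e_2\to0$ and $e_1=\xi e_2$ with $\xi\ge0$ fixed, and let $r\to r_\infty\in(1,\infty]$.*

*(i) If $r_\infty<\infty$ or $\xi>1$, the price is $2(e_1+e_2/k^*)$, where $k^*$ is the largest $k\in(0,1]$ satisfying*
$$1+k\xi\le\xi+\frac{\xi+2/k}{r_\infty}.\tag{9}$$
*For $\xi=0$, this is $e_2\max\{2,r_\infty\}$. For $\xi>1$ and $r_\infty=\infty$, it is $2e_1^2/(e_1-e_2)$.*

*(ii) If $\xi<1$, $r_\infty=\infty$, and $r=O(e_2^{-1/2})$, the price is $(e_2-e_1)r$.*

*(iii) If $\xi\le1$ and $r_\infty=\infty$, stability up to $r$ forces $\delta/e_2\to\infty$. If $\xi<1$ and $r\sqrt{e_2}\to\infty$, it forces $\delta/\sqrt{e_2}\to\infty$.*

*Proof.* Consider a sequence stable up to $r$. If $\delta/e$ has a finite limit along a subsequence, Eq. (5) lets us write this limit as $2(\xi+1/k)$ with $k\in(0,1]$. Equation (6) then becomes Eq. (9). This proves the lower bound in (i) and the first claim in (iii). If $\xi<1$, Eq. (6) gives $\delta/r\ge(1-o(1))(e_2-e_1)$ along any subsequence with $\delta=O(\sqrt e)$. This proves the remaining lower bounds.

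To attain (i), use $\mathrm L(k,k)$ with a fixed $0<k<k^*$. Inequality (9) is then strict, so Eqs. (2), (7), and (8) give stability up to $r$ for small $e$. Now let $k\uparrow k^*$ sufficiently slowly.

To attain (ii), fix $\varepsilon>0$, put $k=2/[(1+\varepsilon)(1-\xi)r]$, and take a constant $\lambda>0$. Since $e=O(k^2)$ and $\bar\kappa\ge(1-o(1))k$, Eq. (2) gives $m\le Ck$ eventually, with $C$ independent of $\lambda$. For $\lambda\le\varepsilon/(2C)$, we have $\bar\kappa\le(1+\varepsilon/2)k$, and hence
$$\frac{1+\varepsilon}{1+\varepsilon/2}-o(1)\le\frac{\delta}{(e_2-e_1)r}\le1+\varepsilon+o(1).$$
Thus $r_{\max}\sim\delta/(e_2-e_1)$ eventually exceeds $r$. Let $\varepsilon\downarrow0$ sufficiently slowly. ∎

### D. Where the leading eight stand

Table III follows from Theorems 1 and 3 and Eq. (8).

**Table III.** Leading-order values for $e_1=0$.

| Norm | $\delta$ | $r_{\max}$ | $\delta$ divided by the price at $r_{\max}$ |
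|---|---|---|---|
| L1, L3, L4, L7 | $2e_2$ | $2$ | $1$ |
| L5 | $\sqrt{2e_2}$ | $\sqrt{2/e_2}$ | $1$ |
| L2 | $2\sqrt{e_2}$ | $2/(3\sqrt{e_2})$ | $3$ |

**(Type-1) L1, L3, L4, and L7:** To leading order, these norms have the smallest defection rate compatible with stability near $b/c=1$. No strategy with this property and this defection rate extends the stable range to a fixed ratio above 2.

**(Type-2) L2 and L5:** These two norms behave differently. L5 is asymptotically optimal for its stable range among all stochastic third-order strategies. L2 defects $\sqrt2$ times as often as L5 and is stable over a range less than half as long.

## V. Conclusion and discussion

We have shown that the trade-off observed in Ref. [8] is not peculiar to the leading eight. For rare assessment errors and no action errors, extending the stable range by one unit of $b/c$ costs $e_2$ in the defection rate, from $r=2$ to any constant multiple of $e_2^{-1/2}$. Randomizing the two pivots identified there is enough to reach this limit.

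Action errors lower this marginal cost. Everyone sees a mistaken action, so it produces a person whom observers agree to regard as bad. Such people allow a norm to distinguish ALLC from residents. Assessment errors create disagreements, which the norm must forgive. Theorem 3 shows that the two effects balance at $e_1=e_2$.

Our lower bounds remain valid for any larger set of mutants, but we have proved attainment only against unconditional ones. Several other questions remain open. First, we have not determined the price when $e_1<e_2$ and $r\gg e_2^{-1/2}$, or when $e_1=e_2$ and $r\to\infty$. Second, our stable ranges begin near $b/c=1$, and ranges that begin higher may be cheaper. Third, Eq. (1) treats an observer's opinions of two different people as independent, as in Ref. [8], and we have not derived it from a finite population. Finally, reputations with more than two values could filter errors and lower the price.

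## Appendix A: Proof of Theorem 1

Write $q^+=e+(1-2e)y$, where $y$ is the badness before assessment errors. Put $V(q)=q(1-q)$ and $\pi=\mathrm E[pq^2]$. We use
$$V(q^+)=e(1-e)+(1-2e)^2V(y),\qquad V((1-\kappa)q)=(1-\kappa)V(q)+V(\kappa)q^2.\tag{A1}$$

### 1. The family $\mathrm L(k,\lambda)$

The donor defects with probability $e_1+(1-2e_1)q'$. We have $y=p'$ after D and $y=(1-\kappa)q'$ after C. Here $\kappa=kp''+\lambda q''$ has mean $\bar\kappa$ and is independent of $(q',A)$. Stationarity of $\mathrm E[q]$ and $\mathrm E[V(q)]$ gives
$$m=e+e_1+(2-\bar\kappa)d+O(em),\tag{A2}$$
$$\bar\kappa d-(\bar\kappa+\mathrm E[V(\kappa)])\pi=e+O(em).\tag{A3}$$

We show that $\pi=o(m)$. Take $F(q)=q^2p(p+\bar\kappa)$. Since $F'(q)=O(q)$ and $F(0)=F(1)=0$, the two kinds of error change $\mathrm E[F(q^+)]$ by $O(em)$. With $R=1-\kappa$, stationarity of $\mathrm E[F(q)]$ therefore gives $\mathrm E[q^2p\,\Theta(q)]=O(em)$, where
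$$\Theta(q)=\frac{F(q)-qF(p)-p\,\mathrm E_\kappa F(Rq)}{q^2p}=p^2+\bar\kappa q-\mathrm E_\kappa[R^2(1-Rq)(1-Rq+\bar\kappa)].$$
Here $\mathrm E_\kappa$ averages over $\kappa$ only. Put $z=p-Rq$. Expanding, and using $z^2+\bar\kappa z\ge-\bar\kappa^2/4$ and $1-R^2\ge\kappa$, we obtain
$$\begin{aligned}\Theta(q)&=\mathrm E_\kappa[\kappa R(z^2+\bar\kappa z)+\kappa(1-R^2)q^2]+\bar\kappa^2p\\&\ge \mathrm E[\kappa^2]q^2+\bar\kappa^2(p-\tfrac14)\ \ge\ \tfrac12\mathrm E[\kappa^2]q^2.\end{aligned}$$
The last step uses $\mathrm E[\kappa^2]\ge\bar\kappa^2$ and $q^2/2+p\ge1/2$. Hence $\mathrm E[\kappa^2]\,\mathrm E[q^4p]=O(em)$.

Suppose that $\mathrm E[\kappa^2]=O(e)$ along a subsequence. Then $\bar\kappa\to0$. Since $\kappa\ge\lambda q''$, we also have $m-d=\mathrm E[q^2]=O(e)$ and $m\to0$. Equation (A2) now gives $d=O(e)$, so $\bar\kappa d=o(e)$, contradicting Eq. (A3).

Thus $\mathrm E[\kappa^2]/e\to\infty$, and Hölder's inequality gives $\pi\le d^{2/3}\mathrm E[q^4p]^{1/3}=o(m)$. Because $d^2\le\pi$ and $d\ge e(1-e)$, Eq. (A2) shows that $m=O(d)$ and $m\to0$. Since $\mathrm E[V(\kappa)]\le\bar\kappa$, Eq. (A3) yields $\bar\kappa d\sim e$. Equation (A2) then yields $m\sim e_1+2d$, which proves (i).

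### 2. The distribution for L5

Here $\bar\kappa=m$, so $m\sim2d\sim\sqrt{2e}$. The probability measure $\nu(B)=\mathrm E[q;q\in B]/m$ satisfies $\int pq\,\mathrm d\nu=\pi/m\to0$ and $\int p\,\mathrm d\nu=d/m\to1/2$. It therefore converges to the measure with mass $1/2$ at each of $0$ and $1$.

Put $Z=V(q)/m$ and $\Phi_e(u)=\mathrm E[\exp(-uZ)]$, and fix $u>0$. Equation (A1) and $e/m\sim m/2$ give
$$\mathrm E[\exp(-uV(y)/m)]=(1+um/2)\Phi_e(u)+o(m).$$
Moreover, $V(y)-p''V(q')$ equals $q''V(q')$ after D and $V(q'')q'^2$ after C. It is nonnegative and has mean $O(m(\pi+e_1))=o(m^2)$. We may thus replace $V(y)$ by $p''V(q')$ above, which gives
$$\int\frac{\Phi_e(u(1-q))-\Phi_e(u)}{q}\,\nu(\mathrm dq)=\frac u2\Phi_e(u)+o(1).$$

The laws of $Z$ are tight because $\mathrm E[Z]\le1$. Along a weakly convergent subsequence, $\Phi_e\to\Phi$ uniformly on $[0,u]$ and $\Phi_e'\to\Phi'$ uniformly on $[u/2,u]$. The integrand then converges uniformly to a continuous function, and we obtain
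$$-u\Phi'(u)+1-\Phi(u)=u\Phi(u).$$
The only solution bounded near zero is $(1-\exp(-u))/u$, the Laplace transform of the uniform law. Since $q\to0$ in probability, $q/m$ has the same limit as $Z$. This proves (ii).

### 3. L2 and the Type-1 norms

Let $e_1=0$. Under L1 and L2, the norm always approves the donor's own action. The self-reputation is therefore bad with probability $e$, independently of badness. For all five norms, the defection probability given $(q',q'')$ is thus $\sigma q'$, with $\sigma\in\{1-e,1\}$.

**L2:** Here $y=q'p''$ after C and $y=1-q'p''$ after D. Thus
$$\mathrm E[V(y)]=m\bar p-(m-d)(\bar p-d)=d-d^2.$$
Equation (A1) gives $(1-2e)^2d^2=e(1-e)(1-4d)$, so $d\sim\sqrt e$. The equation for the mean gives $\bar p(2d-m)=O(e)$. Since $\bar p\ge d$, we first obtain $m\to0$, and then $m=2d+O(e)$.

**Type-1:** Here $0\le y-\mathbf 1_{\rm D}p'\le q'q''$, so $\mathrm E[y]\le d+m^2=m-\operatorname{Var}(q)$. Consequently, $(1-2e)\operatorname{Var}(q)\le e(1-2m)$ and $m\le1/2$.

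If $m/e\to\infty$ along a subsequence, then $\mathrm E[q^+\mid{\rm D}]\ge(1-2e)d/m\ge1/2-o(1)$, whereas $\mathrm E[q^+\mid{\rm C}]\le e+m^2\le1/4+o(1)$. This gives $\operatorname{Var}(q)\ge\delta(1-\delta)(1/16-o(1))$, contradicting $\operatorname{Var}(q)=O(e)$. Hence $m=O(e)$.

Stationarity of $\mathrm E[q^2p]$ now gives $\pi=\mathrm E[q^2p^2]+O(e^2)$, that is, $\mathrm E[q^3p]=O(e^2)$. By the Cauchy–Schwarz inequality, $\pi=o(e)$. Since $\mathrm E[V(y)]\le\pi+m^2$, Eq. (A1) gives $d\sim e$. Finally, $m=e+d+O(e^2)\sim2e$. ∎

## Appendix B: Proof of Theorem 2

### 1. Consequences of stability

Exchanging the names of good and bad reverses the sign of $\sigma$ and preserves $\delta$ and all payoffs. We may thus assume $\sigma\ge0$. We claim that
$$\sigma\to1,\qquad \rho_{\rm D}=o(\beta_{\rm D}),\qquad \rho_{\rm C}\le(1+o(1))\beta_{\rm D}+o(\beta_{\rm C}).\tag{B1}$$

Apply Eq. (4) at $b/c=r_0$ and $x=1-e_1$. It gives $\sigma\to1$ and $m_x\to1$. Since $\beta_x\le e_1+\beta_{\rm D}=O(\beta_{\rm D})$, the second claim follows from Eq. (3).

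Equation (4) also gives $m_x\ge x-h$ for all $x$, for some $h\to0$ that we may take larger than $e_1$. At $x=1-\sqrt h$,
$$\frac{\sqrt h\,\rho_{\rm C}}{\sqrt h\,\beta_{\rm C}+\beta_{\rm D}}\le\frac{1-m_x}{m_x}\le(1+o(1))\sqrt h,$$
which proves the third claim.

We have $m\le\delta/\sigma$. Since $q^+=g_{\rm C}(q',q'')$ except with probability $\delta$, we also have $g_{\rm C}(m,m)\le m+\delta$. Therefore
$$m^2=O(e),\qquad \alpha_{00}=O(\delta),\qquad\beta_{\rm C}=O(\delta).\tag{B2}$$

It suffices to prove Eq. (5) together with
$$J\ge(1-o(1))\,\beta_{\rm D}\,\frac{e\delta}{\delta-2e_1}.\tag{B3}$$
Indeed, $J>0$ implies $\beta_{\rm C}\le m\rho_{\rm C}/\bar p$. Equation (B1) then gives $S\sim\beta_{\rm D}$ and $\beta_x+\rho_x\le(1+o(1))\beta_{\rm D}$. Equations (3) and (4) at $x=e_1$ imply
$$J\le(1+o(1))\beta_{\rm D}\Big(e_1+\frac{\delta-e_1}{r}\Big),$$
and comparison with Eq. (B3) gives Eq. (6).

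It is enough to prove Eqs. (5) and (B3) along a further subsequence of any given subsequence. We may therefore assume that all $\alpha_{ij}$ and $\gamma_{ij}$ converge, and that the bounded ratio $m^2/\alpha_{00}$ converges. Put $\gamma=\lim\gamma_{00}=\lim\beta_{\rm D}$. We repeatedly use $\Pr(q>1/2)\le2m$.

### 2. Norms that condemn slowly: $\gamma=0$

By Eq. (B1), $\alpha_{01},\gamma_{01}\to1$. Put $\eta=\sqrt{\delta+\beta_{\rm D}}$ and $\ell(y)=\min\{y,\eta\}$. Then $\eta\to0$, and $m$, $\alpha_{00}$, and $\gamma_{00}$ are $o(\eta)$.

Write $q^+=U+W$, where $U=q''g_A(q',1)$ and $W=p''g_A(q',0)$. Stationarity of $\mathrm E[\ell(q)]$ implies
$$\mathrm E[\ell(q'')-\ell(U)]\ge\mathrm E[\min\{W,\eta/2\};\,q''\le\eta/2].\tag{B4}$$

**The left-hand side:** For $q''\le1/2$, use
$$\ell(q'')-\ell(U)\le\ell(q'')\sum_{A={\rm C,D}}(1-g_A(q',1)),\qquad \ell(q'')\le\frac{p''q''}{1-\eta}.$$
For $q''>1/2$, we have $U\ge\eta$ unless $q'>1/2$. The left-hand side is therefore at most $(1+o(1))(\rho_{\rm C}+\rho_{\rm D})d+4\eta m^2$. The last term is $o(\alpha_{00})$ by Eq. (B2).

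**The right-hand side:** The probabilities of C and D are at least $p'(1-T_0)$ and $q'T_1$. Both $\mathrm E[1-T_0;q''\le\eta/2]$ and $\mathrm E[T_1;q''\le\eta/2]$ tend to 1. With $\tilde\alpha=\min\{\alpha_{10},\eta/2\}$, we have
$$\min\{g_{\rm C}(q,0),\eta/2\}\ge\alpha_{00}p+\tilde\alpha q,\qquad \min\{g_{\rm D}(q,0),\eta/2\}\ge\gamma_{00}p+\gamma_{10}\min\{q,\eta/4\}.$$
Also, $q\min\{q,\eta/4\}\ge2mq-m^2$, and the latter has mean $m^2\ge md$. By independence of donor and recipient, the right-hand side is at least $(1-o(1))(\alpha_{00}+\tilde\alpha d+\beta_{\rm D}d)$.

Thus Eq. (B4) gives
$$\rho_{\rm C}+\rho_{\rm D}\ge(1-o(1))(\alpha_{00}/d+\tilde\alpha+\beta_{\rm D}).$$
Since $\beta_{\rm C}\le\alpha_{00}+\alpha_{10}m\le\alpha_{00}/d+\tilde\alpha$, comparison with Eq. (B1) shows that $\alpha_{00}/d+\tilde\alpha=o(\beta_{\rm D})$ and $\rho_{\rm C}\sim\beta_{\rm D}$. As $\beta_{\rm D}=o(\eta)$, we eventually have $\tilde\alpha=\alpha_{10}$. It follows that $e\le\beta_{\rm C}=o(\beta_{\rm D}m)$. Hence $J\sim\beta_{\rm D}m$ and $m/e\to\infty$, which prove Eqs. (5) and (B3).

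### 3. All other norms: $\gamma>0$

By Eq. (B1), $\gamma_{01}\to1$ and $\lim\alpha_{01}\ge1-\gamma$.

**Separation of scales:** Choose $\epsilon\to0$ that bounds $\sqrt m$, $1-\sigma$, and the distance of every $\alpha_{ij}$ and $\gamma_{ij}$ from its limit. If $m^2/\alpha_{00}\to0$, let $\epsilon$ bound this ratio too. There is a sequence $K\to\infty$ with
$$K\le\epsilon^{-1/4},\qquad \mathrm E[q;\,Km<q\le K^3m]=o(m).$$
To see this, consider the candidates $K_j=(\log\epsilon^{-1})^{3^j}\le\epsilon^{-1/4}$ for $j=0,1,\dots$. Their number tends to infinity and their intervals are disjoint, so one interval contributes $o(m)$.

Define
$$\mu=\mathrm E[q;\,q\le Km],\qquad\eta=K^2m,\qquad\ell(y)=\min\{y,\eta\}.$$
Then $\eta=o(\epsilon)$ and $\epsilon\eta=o(m)$. Markov's inequality and the choice of $K$ give
$$\mu\ge(1-1/K)e,\qquad \eta\Pr(q>\eta/4)=o(m),\qquad \mathrm E[\ell(q)]=\mu+o(m).\tag{B5}$$

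**Mistaken defections must be punished:** Suppose that $q'\le Km$. After D, we have $q^+\ge(1-o(1))(\gamma+(1-\gamma)q'')>Km$. After C, if $\gamma<1$ and $q''>K^3m$, we have $q^+\ge(1-o(1))(1-\gamma)q''>Km$. Since $\Pr({\rm D},\,q'\le Km)\sim\tau+\mu$, stationarity of $\mathrm E[q;q>Km]$ gives
$$m-\mu\ge(1-o(1))\big[\gamma(\tau+\mu)+(1-\gamma)(m-\mu)\big]-o(m).$$
Hence $\tau=O(m)$, and, using $\tau\ge e_1$,
$$m\ge2\mu+e_1-o(m),\qquad\delta\ge2\mu+2e_1-o(m).\tag{B6}$$
This proves Eq. (5). Because $e_1=O(e)$, it follows that $\delta/(\delta-2e_1)=O(1)$. Equation (B2) also gives $\alpha_{00}=O(m)$.

**Private errors must be removed:** Define
$$\omega(y)=(\alpha_{10}+\alpha_{01})(1-y)+\alpha_{11}y,\qquad\theta=\frac{\alpha_{10}}{\alpha_{10}+\alpha_{01}},\qquad\Lambda=\omega(m).$$
Then $0\le\omega\le2$, and
$$g_{\rm C}(x,y)=\alpha_{00}(1-x)(1-y)+\theta\,\omega(y)x+(1-\theta)\,\omega(x)y,\qquad J=(1-\Lambda)m-\alpha_{00}\bar p^2.$$
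Along a subsequence with $J/\alpha_{00}\to\infty$, Eq. (B3) is immediate. We may thus assume that $(1-\Lambda)_+m=O(\alpha_{00})$. We will prove
$$(1-\Lambda)\mu\ge(1-o(1))\alpha_{00}.\tag{B7}$$
Together with Eq. (B6) and $\alpha_{00}\ge e$, this gives
$$J\ge\alpha_{00}\Big[(1-o(1))\frac m\mu-1\Big]\ge(1-o(1))\,e\Big(1+\frac{e_1}\mu\Big)\ge(1-o(1))\frac{e\delta}{\delta-2e_1},$$
which implies Eq. (B3).

To prove Eq. (B7), put
$$N(x,y)=\ell\big(\alpha_{00}(1-x)(1-y)+\omega(y)x\big),\qquad M=\theta N(q',q'')+(1-\theta)N(q'',q').$$
By concavity, $M\le\ell(g_{\rm C}(q',q''))\le\eta$. For $x\le\eta/4$, the truncation in $N$ is inactive. For $x>\eta/4$, we have $N(x,y)-\ell(x)\ge-\eta(1-\omega(y))_+$, and
$$\mathrm E[(1-\omega(q))_+]\le(1-\Lambda)_++4m=O(\alpha_{00}/m).$$
Independence and Eq. (B5) now give
$$\mathrm E[M]-\mathrm E[\ell(q)]\ge(1-o(1))\alpha_{00}-(1-\Lambda)_+\mu.$$
By stationarity, Eq. (B7) therefore follows once we show that
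$$Q:=\mathrm E[\ell(q^+)-M]\ge-o(\alpha_{00}).\tag{B8}$$

### 4. Defections do not remove private errors

The integrand of $Q$ is nonnegative after C. It is also nonnegative after D if $q'\le1/2$, because then $q^+\ge\min\{\gamma_{00},\gamma_{01}\}/2\ge\eta$. Hence $Q\ge-2\eta m=-2K^2m^2$. This proves Eq. (B8) when $m^2/\alpha_{00}\to0$.

It remains to treat $\alpha_{00}$ of exact order $m^2$, the regime of Type-2 norms. We show that $Q\ge-o(m^2)$.

**Case 1. Forgiveness is incomplete, $\lim\alpha_{01}>0$:** The event that both $q'$ and $q''$ exceed $1/2$ contributes at least $-4\eta m^2=-o(m^2)$.

Next, consider $E_1=\{q'>1/2\ge q''\}$ and $E_2=\{q''>1/2\ge q'\}$. On $E_2$, either action gives $q^+\ge\min\{\alpha_{01},\gamma_{01}\}/4\ge\eta$. By symmetry,
$$\mathrm E[M;E_1\cup E_2]=\mathrm E[N(q',q'');E_1\cup E_2]\le\eta\Pr(E_1)+2m\big(\alpha_{00}+2\mathrm E[\ell(q)]\big).$$
Since $\Pr(E_1)=\Pr(E_2)$, these two events together contribute at least $-4m\mu-o(m^2)$.

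Finally, the event $\{{\rm D},\,q'\le Km,\,q''\le Km\}$ has probability at least $(1-o(1))\mu$. On it, $\ell(q^+)=\eta$ and $M\le\alpha_{00}+2Km=o(\eta)$. Its contribution is at least $(1-o(1))K^2m\mu$, which eventually exceeds $4m\mu$. Thus $Q\ge-o(m^2)$.

**Case 2. Forgiveness is complete, $\alpha_{01}\to0$:** Now $\gamma=1$. Since $\Lambda\ge1-O(m)$, we also have $\alpha_{10}\to1$. Therefore $1-\theta\le2\epsilon$ and $\omega\le1+\epsilon$, so $M\le\ell(q')+o(m)$ uniformly. Put $\psi(y)=\eta-\ell(y)=(\eta-y)_+$. As $\delta=O(m)$, it suffices to show that
$$\mathrm E[\psi(q^+);{\rm D}]\le\mathrm E[\psi(q');{\rm D}]+o(m^2).\tag{B9}$$

If $\lim\gamma_{10}>0$, then $g_{\rm D}(q',q'')\ge\eta$ unless both arguments exceed $1/2$. The left-hand side is then at most $4\eta m^2$, and we are done. Hence assume $\gamma_{10}\le\epsilon$. Define
$$\tilde q=q\,\mathbf 1_{q\le Km},\qquad\chi(u)=\mathrm E[\psi(u+\gamma_{11}\tilde q)].$$
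The function $\chi$ is nonincreasing and satisfies $0\le\chi\le\psi$. We will also use $\psi((1-v)y)\le\psi(y)+v\eta$ for $v\in[0,1]$ and $y\ge0$.

After D, we have $q^+\ge(1-\epsilon)p'+\gamma_{11}q'q''$. Thus $\psi(q^+)$ vanishes unless $p'\le2\eta$. This event has probability at most $2m$, and on it $q^+\ge(1-\epsilon)(p'+\gamma_{11}\tilde q'')$. Using stationarity, we obtain
$$\mathrm E[\psi(q^+);{\rm D}]\le\mathrm E[\chi(p)]+o(m^2)=\mathrm E[\chi(1-q^+)]+o(m^2).\tag{B10}$$
We split the last expectation into three parts.

*(a) The donor cooperates.* Since $q^+\le q'+\epsilon$, a nonzero contribution requires $p'\le2\epsilon$. Such recipients occur with probability at most $2m$ and receive C with probability $1-\tau-\sigma q'\le3\epsilon$. The contribution is at most $6\epsilon\eta m=o(m^2)$.

*(b) The donor defects and $q''\le\epsilon$.* Here $1-q^+\ge(1-\gamma_{10})q'p''\ge(1-2\epsilon)q'$. The contribution is at most
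$$\mathrm E[\psi(q');{\rm D},\,q''\le\epsilon]+2\epsilon\eta\delta,$$
and the last term is $o(m^2)$.

*(c) The donor defects and $q''>\epsilon$.* Put $\tau'=\mathrm E[T_0;q''>\epsilon]=O(m)$ and $\zeta=1-\max\{\gamma_{10},\gamma_{11}\}$. Then $1-q^+\ge\zeta\tilde q'$ and $\zeta+\gamma_{11}\in[1-\epsilon,1]$. The defection probability is at most $T_0+q'$, and $\Pr(q''>\epsilon)\le m/\epsilon\le\epsilon$. Since $\tilde q\le\eta$, the contribution is at most
$$\tau'\,\mathrm E[\chi(\zeta\tilde q)]+\epsilon\eta m=\tau'\big(\eta-(\zeta+\gamma_{11})\mu\big)+o(m^2)=\tau'(\eta-\mu)+o(m^2).$$
On the other hand, Eq. (B5) and $\eta^2=o(m)$ give
$$\mathrm E[\psi(q');{\rm D},\,q''>\epsilon]\ge\tau'\,\mathrm E[p\psi(q)]\ge\tau'(1-\eta)\big(\eta-\mathrm E[\ell(q)]\big)=\tau'(\eta-\mu)-o(m^2).$$

Adding (a), (b), and (c) in Eq. (B10) proves Eq. (B9). This establishes Eq. (B8) and completes the proof of Theorem 2. ∎

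## References

[1] M. A. Nowak and K. Sigmund, Evolution of indirect reciprocity, Nature **437**, 1291 (2005).

[2] H. Ohtsuki and Y. Iwasa, The leading eight: Social norms that can maintain cooperation by indirect reciprocity, J. Theor. Biol. **239**, 435 (2006).

[3] Y. Murase and C. Hilbe, Indirect reciprocity with stochastic rules, arXiv:2303.01373 (2023).

[4] N. E. Glynatsi, C. Hilbe, and Y. Murase, Exact conditions for evolutionary stability in indirect reciprocity under noise, arXiv:2509.08006 (2025).

[5] S. Uchida and T. Sasaki, Effect of assessment error and private information on stern-judging in indirect reciprocity, Chaos Solitons Fractals **56**, 175 (2013).

[6] C. Hilbe, L. Schmid, J. Tkadlec, K. Chatterjee, and M. A. Nowak, Indirect reciprocity with private, noisy, and incomplete information, Proc. Natl. Acad. Sci. USA **115**, 12241 (2018).

[7] Y. Fujimoto and H. Ohtsuki, Evolutionary stability of cooperation in indirect reciprocity under noisy and private assessment, Proc. Natl. Acad. Sci. USA **120**, e2300544120 (2023).

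[8] Y. Fujimoto and H. Ohtsuki, Evolutionary stability of cooperation by the leading eight norms in indirect reciprocity under noisy and private assessment, PRX Life **2**, 023009 (2024); arXiv:2310.12581.

[9] Y. Murase and C. Hilbe, Indirect reciprocity under opinion synchronization, arXiv:2409.05551 (2024).

[10] S. Lee, Y. Murase, and S. K. Baek, Local stability of cooperation in a continuous model of indirect reciprocity, Sci. Rep. **11**, 14225 (2021).
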